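# Curvature Rules Out Polynomial Rates in Errors-in-variables Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with Gaussian measurement error of known variance can be estimated at rate $n^{-1/2}$. So can its Riemannian analogue, geodesic regression, when the covariates are exact. We prove that when curvature and measurement error are both present, no estimator converges at any polynomial rate. This holds on every non-flat surface, every non-flat symmetric space, the Bures–Wasserstein manifold, and every manifold with a generic curvature tensor, however small the ball containing the responses. For analytic metrics and noise level $\sigma$, we determine the minimax risk up to constants in the exponent:
$$n^{-1/2}+n^{-\Theta(1/\log(1+\sigma\sqrt{\log n}))}.$$
Consequently, for low-rank covariates with $p$ noisy coordinates of comparable signal strength, a polynomial rate is attainable if and only if $p\gtrsim\log n$. The upper bound is attained by a corrected principal component estimator. The lower bound rests on a rigidity property of Jacobi fields: no weight function, even one chosen separately for each sample size, allows the estimating equation to be approximated by polynomials faster than geometrically.

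## 1 Introduction

Directions, shapes, covariance matrices and probability distributions often serve as responses in regression. Their regression function is the conditional Fréchet mean, and its simplest parametric model replaces the straight line by a geodesic [Fle13, KAC14, CZKI17]. With exact covariates, this model behaves much like linear regression.

Covariates are often measured with error. Song and Han [SH23] brought this problem into Fréchet regression and proposed to denoise low-rank covariates by principal components. Their target is the global Fréchet regression function of [PM19], a weighted mean whose weights are linear in the covariates. Under a linear model in a flat space, this is the conditional Fréchet mean. In a curved space the two generally differ.

This leaves a basic question. How accurately can the conditional Fréchet mean itself be recovered from noisy covariates, and is low-rank structure needed to do so? One might expect curvature to affect only the constants. We show that it turns a parametric problem into a severely ill-posed one.

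### 1.1 Contributions

First, we construct two geodesic regression models that are $e^{-O(k)}$ apart, yet have the same law of $Y$ and the same first $k$ moments of $X$ given $Y$ (Theorem 1). In a flat space, two moments already determine the regression function. The construction needs only a smooth metric.

Second, we deduce that the minimax risk at any fixed noise level is at least of order $n^{-C/\log\log n}$ (Theorem 2). The bound holds even if the laws of the noise and of the true covariates are known.

Third, we give an estimator that matches the lower bound on analytic manifolds, up to the constant in the exponent (Theorem 3). The two bounds locate a phase transition at $\sigma^2\asymp1/\log n$ (Corollary 1).

### 1.2 Related work

**Manifold-valued responses.** With exact covariates, Euclidean rates hold in broad classes of curved spaces [CZKI17, Sch22, Sch26]. Chang and Hu [CH26] show that curvature can change the leading constants of minimax risks for manifold-valued functional data. The closest work on noisy covariates is [SH23]. We know of no earlier minimax result for geodesic regression with measurement error.

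**Errors-in-variables regression.** Gaussian error forces logarithmic rates in nonparametric regression [FT93], but our target is finite-dimensional. Stefanski [Ste89] showed that exact correction of a score for Gaussian error essentially requires an entire function. This alone gives no lower bound: logistic regression fails the requirement and still has root-$n$ estimators [SC87]. For scalar responses, Butucea and Taupin [BT08] obtain upper bounds, and show that a weight function can cancel singularities and restore the rate $n^{-1/2}$. Our main task is to exclude every such weight.

We borrow two standard devices. One is the duality between polynomial approximation and moment matching [LNS99, CL11]. The other is correction by imaginary Gaussian noise [Ste89, NS02].

**Principal component regression.** Its robustness to covariate noise is studied in [ASSS21, ASS20] for Euclidean responses. Chakraborty and Dunson [CD26] ask how many noisy coordinates are needed to recover oracle rates in latent density estimation.

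### 1.3 Organization

Section 2 gives notation and background, and Section 3 defines the model and the estimator. Section 4 states the results, and Section 5 discusses their limits. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation

Let $(\mathcal M,d)$ be a smooth connected Riemannian manifold of dimension $m$. Fix $o\in\mathcal M$, and let $B_\rho$ be the closed ball of radius $\rho$ about $o$. We write $\operatorname{Exp}$ and $\operatorname{Log}$ for the exponential map and its local inverse. The curvature tensor $R$ is signed so that $\langle R(e,u)u,e\rangle$ is the sectional curvature when $e,u$ are orthonormal. For $S\subset\mathbb R$, $|S|$ is its Lebesgue measure.

We fix a rank $r\ge1$, a maximal noise level $\bar\sigma$, and any radius $0<\rho\le\rho_0(\mathcal M,o,r)$, where $\rho_0$ is sufficiently small. Positive constants $c,C$ may change from line to line. They depend only on $(\mathcal M,o,r,\bar\sigma,\rho)$.

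### 2.2 Fréchet regression on a small ball

**Definition 1.** The Fréchet regression function of $(X,Y)$ is
$$\varphi^*(x)=\arg\min_{y\in\mathcal M}\mathbb E[d^2(Y,y)\mid X=x].$$

We use the following standard local facts [Kar77]. The balls about $o$ of radius at most $4\rho$ are compact and convex, and $d^2$ is smooth on them. The gradient of $\frac12d^2(\cdot,y)$ at $x$ is $-\operatorname{Log}_xy$. Its Hessian $H(x,y)$ has eigenvalues in $[1/2,2]$, and
$$H(x,\operatorname{Exp}_xu)\,e=e-\tfrac13R(e,u)u+O(\|u\|^3\|e\|).\tag{1}$$
Hence $x\in B_\rho$ is the unique Fréchet mean of a variable $Y\in B_\rho$ exactly when $\mathbb E\operatorname{Log}_xY=0$. In that case
$$\mathbb E[d^2(Y,x')-d^2(Y,x)]\ge\tfrac12d^2(x,x'),\qquad x'\in B_\rho.\tag{2}$$

## 3 Problem and methodology

### 3.1 Problem formulation

**Definition 2.** For $p\ge r$, let $\mathcal P$ be the set of laws of $(X,Y)\in\mathbb R^p\times B_\rho$ with the following two properties.

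- *Low rank.* $X$ lies in an $r$-dimensional subspace $\mathcal V$, $\|X\|\le\sqrt r$, and the covariance of $X$ on $\mathcal V$ has eigenvalues at least $1/16$.
- *Geodesic model.* $\varphi^*(x)=\operatorname{Exp}_a(Ax)$ for some $a\in B_{\rho/4}$ and some linear map $A:\mathbb R^p\to T_a\mathcal M$ with $\|A\|\le\rho/(4\sqrt r)$.

We observe $n\ge2$ independent copies of $(Z,Y)$, where
$$Z=X+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_p)\text{ independent of }(X,Y),$$
and $\sigma\in[0,\bar\sigma]$ is known.

**Objective.** With $d_P(\varphi,\psi)^2=\int d^2(\varphi(x),\psi(x))\,dP_X(x)$, we study the minimax risk
$$\mathfrak R_n=\inf_{\widehat\varphi}\sup_{P\in\mathcal P}\mathbb E\,d_P(\widehat\varphi,\varphi^*).$$
The answer is expressed through
$$\tau=\sigma\sqrt{\log n},\qquad k_n=\frac{\log n}{\log(1+\tau)}\in(0,\infty].$$

### 3.2 Corrected regression on principal components

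Use normal coordinates at $o$, and identify tangent spaces with $\mathbb R^m$ by radial parallel transport. Let
$$\mathcal T=\{\theta=(a,\Gamma)\in\mathbb R^m\times\mathbb R^{m\times r}:\ \|a\|\le\rho/4,\ \|\Gamma\|\le\rho/(2\sqrt r)\}.$$
Put $\psi_\theta(\xi)=\operatorname{Exp}_a(\Gamma\xi)$ and $f(\theta;\xi,y)=d^2(y,\psi_\theta(\xi))$. Let $f_{\le k}$ be the Taylor polynomial of $f$ of degree $k$ in $\xi$ at $0$.

**Definition 3.** Let the columns of $\widehat V\in\mathbb R^{p\times r}$ be the leading orthonormal eigenvectors of $\sum_{j\le n/2}Z_jZ_j^\top$. With $G\sim\mathcal N(0,I_r)$, let $\widehat\theta$ minimize
$$\widehat\Phi(\theta)=\frac1{\lceil n/2\rceil}\sum_{j>n/2}\mathbb E_G\,f_{\le k}\big(\theta;\widehat V^\top Z_j+\mathrm i\sigma G,\,Y_j\big)$$
over $\mathcal T$. The *corrected estimator of degree $k$* is $\widehat\varphi^{(k)}(x)=\psi_{\widehat\theta}(\widehat V^\top x)$.

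The expectation over $G$ is explicit and real. It replaces each monomial by a product of Hermite polynomials.

## 4 Main results

### 4.1 Model assumptions and examples

Either of the following conditions will suffice.

- **(C1)** (*Generic curvature*) $m\ge2$, and there is no orthonormal pair $e,w\in T_o\mathcal M$ such that $\langle R(e,u)u,w\rangle=0$ for all $u$.
- **(C2)** (*Curvature across a mirror*) A neighborhood of $o$ has an isometry $\iota$ fixing $o$ whose differential there is the reflection in a hyperplane $\nu^\perp$. Some plane containing the unit vector $\nu$ has nonzero sectional curvature.

**Definition 4.** $\mathcal M$ is *curved at $o$* if some totally geodesic submanifold through $o$, possibly $\mathcal M$ itself, satisfies (C1) or (C2).

The following spaces are curved at $o$, as verified in Appendix A.

**Example 1.** Any manifold with $m\ge2$ whose sectional curvatures at $o$ are all nonzero. Moreover, (C1) holds for an open dense set of curvature tensors in every dimension $m\ge2$.

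**Example 2.** Any non-flat locally symmetric space. This covers spheres, hyperbolic spaces, planar shape spaces and positive definite matrices with the affine-invariant metric.

**Example 3.** Centered nondegenerate Gaussian laws on $\mathbb R^q$, $q\ge2$, with the 2-Wasserstein metric. This is the Bures–Wasserstein manifold. By contrast, the univariate Gaussian family in the experiments of [SH23] is flat.

### 4.2 Theorem statements

#### 4.2.1 Lower bounds

**Theorem 1 (Moment matching).** *Suppose that $\mathcal M$ is curved at $o$. For every $k\ge1$ there are geodesics $\gamma_j(t)=\operatorname{Exp}_o(tv_j)$, $j=0,1$, with*
$$\|v_j\|\le\rho/(4\sqrt r),\qquad\|v_0-v_1\|\ge e^{-Ck},$$
*and laws $P_0,P_1$ of $(T,Y)\in[-1,1]\times B_\rho$, such that:*

1. *$T$ has the same law under $P_0$ and $P_1$, with variance at least $1/16$;*
2. *under $P_j$, the conditional Fréchet mean of $Y$ given $T$ is $\gamma_j(T)$;*
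3. *$\mathbb E_0[T^i\phi(Y)]=\mathbb E_1[T^i\phi(Y)]$ for all $0\le i\le k$ and all continuous $\phi$.*

*In case (C2), and hence in Examples 2 and 3, $T$ can be taken uniform on $[-1,1]$.*

The global Fréchet criterion of [PM19] depends only on the law of $T$ and on the moments in part 3 with $i\le1$. It is therefore the same under $P_0$ and $P_1$. An estimator of the global Fréchet function cannot be consistent for $\varphi^*$ throughout $\mathcal P$, even without noise.

**Theorem 2 (Minimax lower bound).** *We always have $\mathfrak R_n\ge cn^{-1/2}$. If $\mathcal M$ is curved at $o$, then for all $n\ge2$, $p\ge r$ and $\sigma\le\bar\sigma$,*
$$\mathfrak R_n\ge c\big(n^{-1/2}+e^{-Ck_n}\big).$$
*These bounds also hold for estimators that are given the law of $X$.*

#### 4.2.2 Upper bound and phase transition

**Theorem 3 (Rate of convergence).** *Suppose that the metric is real analytic near $o$ and that $n\ge C(1+p\sigma^2)$. With $k=\lfloor\min\{k_n/4,(\log n)/2\}\rfloor$,*
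$$\sup_{P\in\mathcal P}\mathbb E\,d_P(\widehat\varphi^{(k)},\varphi^*)\le C\big(n^{-1/2}+e^{-k_n/6}\big).$$
*If the metric is flat near $o$, the choice $k=2$ gives the bound $Cn^{-1/2}$ for every $\sigma\le\bar\sigma$.*

Theorems 2 and 3 immediately give the following.

**Corollary 1 (Phase transition).** *Let $\mathcal M$ be analytic and curved at $o$. Let $p$ and $\sigma$ depend on $n$, with $p\sigma^2=o(n)$.*

1. *$\mathfrak R_n=O(n^{-b})$ for some $b>0$ if and only if $\sigma^2\log n$ is bounded.*
2. *If $\sigma^2\log n\le1/9$, then $\mathfrak R_n\asymp n^{-1/2}$.*
3. *If $\sigma^2\log n\to\infty$, then $\log(1/\mathfrak R_n)\asymp\log n/\log(\sigma^2\log n)$.*

**Remarks on Corollary 1.** In the well-balanced low-rank setting of [SH23], the entries of both signal and noise have order one. Dividing by $\sqrt p$ gives our normalization with $\sigma^2\asymp1/p$. Taking $\sigma^2=1/p$, we see that $p\ge9\log n$ coordinates give the parametric rate, whereas $p=o(\log n)$ coordinates give no polynomial rate. In a flat space, $p=r$ suffices.

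The laws in Theorem 1 may be built in a small ball about any point of $B_{\rho/4}$ at which $\mathcal M$ is curved. For analytic surfaces and locally symmetric spaces, this gives a complete dichotomy at fixed $p$ and $\sigma>0$:
$$\mathfrak R_n\asymp n^{-1/2}\ \text{ if }\mathcal M\text{ is flat},\qquad \log(1/\mathfrak R_n)\asymp\frac{\log n}{\log\log n}\ \text{ otherwise}.$$

### 4.3 Proof sketches

**Proof of Theorem 1.** If the two laws do not exist, duality yields a vector field $w$ such that $\langle w(t),\operatorname{Log}_{\gamma(t)}y\rangle$ is very close to a polynomial in $t$, up to a term free of $y$. Differencing in $y$ near $\gamma(s)$ turns this into a statement about Jacobi fields.

On the hyperbolic plane, at unit speed, the statement is that $\omega(t)(s-t)/\sinh(s-t)$ is nearly polynomial in $t$ for every $s$. The poles move with $s$, so one weight $\omega$ should be unable to cancel them all.

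A smooth metric has no complex continuation, so Lemma 3 uses a real-variable argument instead. Curvature supplies a function that vanishes to unusually high order at a point. An interpolation identity turns its powers into a polynomial that is too small near that point for its degree.

**Proof of Theorem 2.** Gaussian noise hides all moments beyond order $Ck_n$ from a sample of size $n$.

**Proof of Theorem 3.** Projection on $\widehat V$ preserves the model exactly. We then balance the Taylor remainder against the variance of the correction.

## 5 Discussion

For a flat response space, knowing the noise variance is enough to undo measurement error. For the curved spaces considered here, knowing the whole noise law is not enough to obtain a polynomial rate. One needs repeated information about each covariate, such as low-rank structure provides, and a logarithmic amount is necessary and sufficient.

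Three limitations remain. First, the constants in the two exponents do not match, and we do not quantify the sample size at which the slow rate takes over. Second, we do not prove the lower bound for every non-flat metric in dimension three or more, only for those covered by Definition 4. Third, the upper bound assumes an analytic metric, a small ball and a known $\sigma$.

## References

- [ABCM18] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, C. Matrán. Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli*, 2018.
- [ASS20] A. Agarwal, D. Shah, D. Shen. On model identification and out-of-sample prediction of principal component regression. arXiv:2010.14449.
- [ASSS21] A. Agarwal, D. Shah, D. Shen, D. Song. On robustness of principal component regression. *JASA*, 2021.
- [BE95] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
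- [BT08] C. Butucea, M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.
- [CD26] S. Chakraborty, D. Dunson. Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.
- [CH26] X. Chang, Q. Hu. Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- [CY77] K. C. Chung, T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*, 1977.
- [CZKI17] E. Cornea, H. Zhu, P. Kim, J. Ibrahim. Regression models on Riemannian symmetric spaces. *JRSS B*, 2017.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
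- [Fle13] P. T. Fletcher. Geodesic regression and the theory of least squares on Riemannian manifolds. *Int. J. Comput. Vis.*, 2013.
- [FT93] J. Fan, Y. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 1993.
- [Hel78] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- [KAC14] H. J. Kim et al. Multivariate general linear models (MGLM) on Riemannian manifolds with applications to statistical analysis of diffusion weighted images. *CVPR*, 2014.
- [Kar77] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 1977.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- [NS02] S. Novick, L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 2002.
- [PM19] A. Petersen, H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.*, 2019.
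- [SC87] L. Stefanski, R. Carroll. Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*, 1987.
- [Sch22] C. Schötz. Nonparametric regression in nonstandard spaces. *Electron. J. Statist.*, 2022.
- [Sch26] C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.
- [SH23] D. Song, K. Han. Errors-in-variables Fréchet regression with low-rank covariate approximation. *NeurIPS*, 2023. arXiv:2305.09282.
- [Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- [Tak11] A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka J. Math.*, 2011.

## Appendix A. Verification of the model assumptions

**Example 1.** Suppose that $e,w$ violate (C1). Differentiating $\langle R(e,u)u,w\rangle=0$ at $u=e$ and at $u=w$ gives $R(e,w)e=R(e,w)w=0$. Thus the plane spanned by $e,w$ is a critical point of the sectional curvature, with critical value zero. This proves the first assertion.

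Adding a tensor of constant curvature shifts all sectional curvatures by the same number. By Sard's theorem, (C1) holds after almost every such shift, which proves density. Openness follows from compactness of the set of orthonormal pairs.

**Example 2.** Choose orthonormal $v,w$ whose sectional curvature $\kappa\ne0$ has maximal absolute value. Criticality gives $R(w,v)v=\kappa w$ and $R(v,w)w=\kappa v$, so their span is a Lie triple system. It is tangent to a totally geodesic, locally symmetric surface [Hel78, Ch. IV, §7]. That surface has constant curvature $\kappa$ and satisfies (C2).

**Example 3.** After a rotation, the covariance matrix $o$ is diagonal. The block diagonal matrices with blocks of sizes $2$ and $q-2$ are the fixed set of an isometry, and they form a Riemannian product. It therefore suffices to treat $q=2$.

The manifold is then the quotient of $GL_2^+$, with the Frobenius metric, by right multiplication by $SO(2)$ [Tak11]. Viewing the two rows as complex numbers identifies this action with the Hopf action on $\mathbb C^2$. The quotient is thus an open part of the cone over a sphere of curvature $4$. The plane orthogonal to the radial direction has curvature $3/\operatorname{tr}o$.

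Changing the sign of the off-diagonal entry is an isometry. Its differential at $o$ is a hyperplane reflection that fixes the radial direction. Its normal $\nu$ therefore lies in the plane above, and (C2) holds.

Wasserstein barycenters of these Gaussian laws are Gaussian [ABCM18]. The two-point argument of Appendix C consequently also applies in the full Wasserstein space over $\mathbb R^q$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Useful lemmas

**Lemma 1 (Remez; see [BE95, §5.1]).** *Let $\Pi$ be a real polynomial of degree at most $k$, and let $S$ be a subset of positive measure of a compact interval $I$. Then*
$$\sup_I|\Pi|\le(4|I|/|S|)^k\sup_S|\Pi|.$$

**Lemma 2.** *Let $\Omega$ be a compact metric space and $\mathcal F$ a linear subspace of $C(\Omega)$. Either $\mathcal F$ contains a strictly positive function, or some probability measure on $\Omega$ annihilates $\mathcal F$.*

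*Proof.* If $\mathcal F$ misses the open convex cone of strictly positive functions, separate the two by the Hahn–Banach theorem. The separating functional is positive and vanishes on $\mathcal F$. Apply the Riesz representation theorem and normalize. ∎

### B.2 Rigidity of the Jacobi determinant

Let $K:[-1,1]\to\mathbb R^{\mu\times\mu}$ be smooth and symmetric. Define $J(t,s)$ by
$$\partial_s^2J+K(s)J=0,\qquad J|_{s=t}=0,\qquad\partial_sJ|_{s=t}=I_\mu.$$
Put
$$\ell(t,s)=\det J(t,s),\qquad\Theta(t,s)=\frac{(s-t)^\mu}{\ell(t,s)},\qquad\Theta(t,t)=1.$$

**Lemma 3.** *Suppose that $K(t)\neq0$ for all $t$ and that $1/2\le\Theta\le2$. There is a closed interval $I\subset[1/2,1]$ of positive length with the following property. For every $\beta\in(0,1]$ there is $C_\beta$ such that, for every $k\ge1$, there do not exist*

- *a measurable set $S\subset I$ with $|S|\ge\beta|I|$,*
- *a function $\omega:S\to\mathbb R\setminus\{0\}$, and*
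- *polynomials $Q_s$, $s\in I$, of degree at most $k$,*

*that satisfy*
$$|Q_s(t)-\omega(t)\Theta(t,s)|\le e^{-C_\beta k}|\omega(t)|\qquad(t\in S,\ s\in I).\tag{3}$$

*Proof.* In this proof, constants may depend on $K$ and $\beta$. They do not depend on $k$ or on the parameter $\eta$ introduced in Step 4.

**Step 1: Choice of the interval.** Expressing $J$ in a fundamental system of solutions shows that $\ell(t,s)$ is a finite sum of products of a function of $s$ and a function of $t$. Choose $I\subset[1/2,1]$ to minimize the number $D+1$ of products needed on $I\times I$, and write
$$\ell(t,s)=\langle\alpha(s),\lambda(t)\rangle,\qquad\alpha,\lambda:I\to\mathbb R^{D+1}.$$
By minimality, the components of $\alpha$ are linearly independent on every subinterval, and so are those of $\lambda$. They are smooth, being linear combinations of sections of $\ell$.

Let $\mathcal L$ be the span of the components of $\lambda$, and put $\mathcal G=\mathcal L+t\mathcal L$. Shrink $I$ so that $\dim\mathcal G$ is minimal. A basis of $\mathcal G$ is then also independent on every subinterval.

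Smooth functions whose Wronskian vanishes identically are dependent on some subinterval. We may therefore shrink $I$ so that the Wronskians of $\alpha$ and of a basis of $\mathcal G$ have no zeros. In particular, each nonzero element of $\mathcal G$ has finitely many zeros.

The divided difference $\alpha[s_0,\dots,s_j]$ is an average of values of $\alpha^{(j)}/j!$. After one more shrinking, we thus have, for all distinct $s_0,\dots,s_D\in I$,
$$\big|\det\big(\alpha[s_0],\alpha[s_0,s_1],\dots,\alpha[s_0,\dots,s_D]\big)\big|\ge c.\tag{4}$$

**Step 2: Curvature forces $\dim\mathcal G\ge\mu+3$.** We have
$$\ell(t,s)=(s-t)^\mu\big(1+O((s-t)^2)\big).\tag{5}$$
For $0\le j\le\mu$, the function $\partial_s^j\ell(\cdot,s)\in\mathcal L$ vanishes at $s$ to order exactly $\mu-j$. Hence $D+1=\dim\mathcal L\ge\mu+1$. Also $\mathcal G\ne\mathcal L$, since a nonzero finite-dimensional space of continuous functions cannot be invariant under multiplication by $t$.

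Suppose that $\dim\mathcal G\le\mu+2$. Then $\dim\mathcal L=\mu+1$ and $\dim(\mathcal G/\mathcal L)=1$. The spaces $\{f:\ f,tf,\dots,t^jf\in\mathcal L\}$ lose at most one dimension when $j$ increases by one. It follows that $\mathcal L=\operatorname{span}\{f,tf,\dots,t^\mu f\}$ for some $f$.

Since $\ell(t,s)\ne0$ for $s\ne t$, the function $f$ has no zeros. Thus $\ell(\cdot,s)/f$ is a polynomial of degree at most $\mu$ with a zero of order $\mu$ at $s$. By (5),
$$\ell(t,s)=(s-t)^\mu f(t)/f(s)\qquad\text{and}\qquad f'=0.$$
So $\ell(t,s)=(s-t)^\mu$ on $I\times I$.

For $s\ne t$, the matrix $U=(\partial_sJ)J^{-1}$ is symmetric and satisfies $\partial_sU+U^2+K(s)=0$. Its trace is $\partial_s\log|\ell|=\mu/(s-t)$. Taking traces in the differential equation gives
$$\big\|U-(s-t)^{-1}I_\mu\big\|_F^2=-\operatorname{tr}K(s).$$
The left side tends to zero as $t\to s$, so $\operatorname{tr}K=0$ on $I$. The same identity then gives $U=(s-t)^{-1}I_\mu$, and hence $K=0$ on $I$. This contradiction proves the claim.

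Fix a norm on $\mathcal G$. For every $t_0\in I$ we can now impose $\mu+2$ vanishing conditions at $t_0$ and obtain a unit element $g\in\mathcal G$ with
$$|g(t)|\le C|t-t_0|^{\mu+2}.\tag{6}$$
Moreover, uniformly over unit elements $g$,
$$|\{t\in I:|g(t)|<c\}|\le\beta|I|/2.\tag{7}$$
Otherwise a uniform limit of unit elements would vanish on a set of positive measure.

**Step 3: An interpolation identity.** Put $L=2Dk$ and $N=L+D$. Let $s_1,\dots,s_N$ be equally spaced points of $I$, including its endpoints. For $F=\{i_1<\dots<i_D\}\subset\{1,\dots,N\}$, define $x_F\in\mathbb R^{D+1}$ by
$$\langle x_F,x\rangle=\det\big(\alpha[s_{i_1}],\dots,\alpha[s_{i_1},\dots,s_{i_D}],\,x\big).$$
Then $\|x_F\|\le C$. By Newton's interpolation formula and (4), $\langle x_F,\alpha(s_j)\rangle=0$ for $j\in F$, while
$$|\langle x_F,\alpha(s_j)\rangle|\ge c\prod_{i\in F}|s_j-s_i|\qquad(j\notin F).$$
Equal spacing gives $\prod_{j\ne i}|s_j-s_i|\ge(|I|/(2e))^{N-1}$, and each factor is at most one. Therefore
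$$\prod_{j\notin F}|\langle x_F,\alpha(s_j)\rangle|\ge c^L.\tag{8}$$

Following Chung and Yao [CY77], consider the forms of degree $L$
$$\Lambda_F(x)=\prod_{j\notin F}\frac{\langle x,\alpha(s_j)\rangle}{\langle x_F,\alpha(s_j)\rangle}.$$
They satisfy $\Lambda_F(x_{F'})=\mathbf 1\{F=F'\}$. There are $\binom ND$ of them, which is the dimension of the space of forms of degree $L$ in $D+1$ variables. Every such form $P$ therefore equals $\sum_FP(x_F)\Lambda_F$.

Write a unit element of $\mathcal G$ as $g(t)=\langle g_0+tg_1,\lambda(t)\rangle$ with $\|g_0\|,\|g_1\|\le C$. Apply the expansion to $P(x)=\langle g_0+tg_1,x\rangle^L$ at $x=\lambda(t)$, and multiply by $\prod_j\Theta(t,s_j)$. Since $\ell\Theta=(s-t)^\mu$, we obtain
$$g(t)^L\prod_{j=1}^N\Theta(t,s_j)=\sum_F\pi_F(t)\prod_{i\in F}\Theta(t,s_i),\tag{9}$$
where
$$\pi_F(t)=\langle g_0+tg_1,x_F\rangle^L\prod_{j\notin F}\frac{(s_j-t)^\mu}{\langle x_F,\alpha(s_j)\rangle}.$$
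Each $\pi_F$ is a polynomial of degree at most $(\mu+1)L$. By (8), $\sum_F\sup_I|\pi_F|\le C^L$.

**Step 4: Concluding the proof.** Let $\eta\le1/4$ be the reciprocal of an integer. Define $C_\beta$ by
$$\epsilon:=e^{-C_\beta k}=\eta^{(\mu+2)L},$$
and suppose that (3) holds. Then $|\omega|/4\le|Q_s|\le3|\omega|$ on $S$. In particular $\omega$ is bounded, and we rescale so that $\sup_S|\omega|=1$.

Divide $I$ into $1/\eta$ equal pieces. One piece $I'$ has $|S\cap I'|\ge\beta\eta|I|$. Choose $g$ satisfying (6) for some $t_0\in I'$, and set
$$\Pi(t)=\sum_F\pi_F(t)\prod_{i\in F}Q_{s_i}(t).$$
This polynomial has degree at most $(\mu+1)L+Dk=(\mu+\frac32)L$. By (3) and (9),
$$\Big|\Pi(t)-\omega(t)^Dg(t)^L\prod_{j=1}^N\Theta(t,s_j)\Big|\le C^L\epsilon\qquad(t\in S).\tag{10}$$
By (6) and (10), $|\Pi|\le C^L\eta^{(\mu+2)L}$ on $S\cap I'$. Lemma 1 gives
$$\sup_I|\Pi|\le\Big(\frac4{\beta\eta}\Big)^{(\mu+3/2)L}C^L\eta^{(\mu+2)L}\le(C\sqrt\eta)^L.$$

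On the other hand, (7) shows that $S'=\{t\in S:|g(t)|\ge c\}$ has measure at least $\beta|I|/2$. Since $\sup_I|Q_{s_1}|\ge1/4$, Lemma 1 yields $t_*\in S'$ with $|Q_{s_1}(t_*)|\ge c^k$, and hence $|\omega(t_*)|\ge c^k$. Now (10) gives $|\Pi(t_*)|\ge c^L-C^L\epsilon$.

The two bounds imply $c^L\le2(C\sqrt\eta)^L$. This is false if $\eta$ is a sufficiently small constant. ∎

### B.3 Reduction to Jacobi fields

On a small ball of a totally geodesic submanifold, the intrinsic and ambient logarithms agree. By Section 2.2, so do the Fréchet means. We may therefore assume that $\mathcal M$ itself satisfies (C1) or (C2), reducing $\rho$ if necessary.

We will choose a geodesic $\gamma(t)=\operatorname{Exp}_o(tv)$ with $\|v\|\le\rho/(8\sqrt r)$, and work in a parallel orthonormal frame along it. Let $K(t)=R(\cdot,\dot\gamma)\dot\gamma$. The Jacobi field formula for the differential of $\operatorname{Exp}$ gives, for unit $e$,
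$$\operatorname{Log}_{\gamma(t)}\operatorname{Exp}_{\gamma(s)}(he)=(s-t)\dot\gamma(t)+h\,(s-t)J(t,s)^{-1}e+O(h^2).\tag{11}$$
Taking $v$ short ensures that $1/2\le\Theta\le2$.

Let $\mathcal Q_k$ be the space of functions $q(t,y)=\sum_{i\le k}t^i\phi_i(y)$ with $\phi_i\in C(B_\rho)$. Put
$$\delta=e^{-C_*k},\qquad h=\sqrt\delta,$$
where $C_*$ is a large constant chosen last. No other constant below depends on $C_*$.

### B.4 Completing the proof under (C1)

Choose $v$ with $R(\cdot,v)v\ne0$. Take it so short that $K$ is nowhere zero and (C1) holds at every point of $\gamma([-1,1])$. Let $I$ be given by Lemma 3 with $\mu=m$.

**Step 1: Duality.** For a unit vector $z\in T_o\mathcal M$, put $\gamma_0=\gamma$ and $\gamma_1(t)=\operatorname{Exp}_o(t(v+\delta z))$. Apply Lemma 2 on $\{0,1\}\times I\times B_\rho$ to the functions
$$(j,t,y)\mapsto(-1)^j\big[q(t,y)+b(t)-\langle w_j(t),\operatorname{Log}_{\gamma_j(t)}y\rangle\big].$$
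Here $q\in\mathcal Q_k$, $b$ is continuous, and $w_j$ is a continuous vector field along $\gamma_j$.

Suppose that an annihilating probability measure exists for some $z$. It gives mass $1/2$ to each value of $j$. The two conditional laws have the same $T$-marginal and satisfy parts 2 and 3 of the theorem. Mix each of them in equal proportions with the point mass at $(0,o)$. Since $I\subset[1/2,1]$, this makes $\operatorname{Var}T\ge1/16$, and the theorem follows.

It remains to exclude the other possibility. In that case, for every unit $z$ there are $q,b,w_0,w_1$ such that, on $I\times B_\rho$,
$$\langle w_0(t),\operatorname{Log}_{\gamma(t)}y\rangle<q(t,y)+b(t)<\langle w_1(t),\operatorname{Log}_{\gamma_1(t)}y\rangle.\tag{12}$$

**Step 2: Polynomial approximation.** Fix $t\in I$. Write $w=w_0(t)$, and let $\bar w$ be the parallel transport of $w_1(t)$ to $\gamma(t)$ along the shortest geodesic. We have
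$$\operatorname{Log}_{\gamma(t)}\gamma_1(t)=\delta E_tz+O(\delta^2),\qquad E_t=t\,d(\operatorname{Exp}_o)_{tv}.$$
Both $E_t$ and its inverse are uniformly bounded on $I$.

For $\|u\|\le\rho/2$, put $y=\operatorname{Exp}_{\gamma(t)}u$ and $H_u=H(\gamma(t),y)$. The difference of the outer terms in (12) is
$$0<\Delta(u)=\langle\bar w-w,u\rangle-\delta\langle\bar w,H_uE_tz\rangle+O(\delta^2\|\bar w\|).\tag{13}$$
Taking $u=0$ shows that $\bar w\ne0$. Taking $u$ of length $\rho/2$ opposite to $\bar w-w$ gives $\|\bar w-w\|\le C\delta\|\bar w\|$. Hence $w\ne0$ and $\Delta(u)\le C\delta\|w\|$. By (12),
$$\big|q(t,y)+b(t)-\langle w,\operatorname{Log}_{\gamma(t)}y\rangle\big|\le C\delta\|w\|\qquad\text{whenever }d(y,\gamma(t))\le\rho/2.\tag{14}$$

**Step 3: The weights span the tangent space.** Adding (13) at $u$ and at $-u$ gives
$$\chi(u):=-\tfrac12\langle w,(H_u+H_{-u})E_tz\rangle\ge-C\delta\|w\|.\tag{15}$$
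By (1), with $e=E_tz$,
$$\chi(u)=-\langle w,e\rangle+\tfrac13\langle R(e,u)u,w\rangle+O(\|u\|^3\|w\|).$$
Condition (C1) shows that this is not identically zero for any nonzero $w$ and $e$. By compactness in $(t,z,w/\|w\|)$, the average of $|\chi|$ over $\|u\|\le\rho/2$ is at least $c\|w\|$. By (15), the same holds for the average of $\chi$, with a smaller $c$. If $\bar H_t$ denotes the average of $H_u$, this says
$$-\langle w,\bar H_tE_tz\rangle\ge c\|w\|.\tag{16}$$

Now write $w^z(t)$ and $q^z$ to show the dependence on $z$, and let $\widehat w^z=w^z/\|w^z\|$. Fix a sufficiently fine finite net $\mathcal Z$ of the unit sphere, independent of $k$.

The map $\bar H_tE_t$ and its inverse are uniformly bounded. Given a unit tangent vector $x$, apply (16) at a net point closest to the direction of $(\bar H_tE_t)^{-1}x$. This gives $\max_{z\in\mathcal Z}|\langle\widehat w^z(t),x\rangle|\ge c$. Thus
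$$\sum_{z\in\mathcal Z}\widehat w^z(t)\widehat w^z(t)^\top\succeq cI_m.$$
By the Cauchy–Binet formula, at each $t$ some $m$ of these vectors have determinant at least $c$ in absolute value. By the pigeonhole principle, one tuple $z_1,\dots,z_m$ works on a closed set $S\subset I$ with $|S|\ge\beta|I|$, where $\beta=(\#\mathcal Z)^{-m}$. Put $\omega=\det(w^{z_1},\dots,w^{z_m})$. Then
$$|\omega(t)|\ge c\prod_{i=1}^m\|w^{z_i}(t)\|>0\qquad(t\in S).\tag{17}$$

**Step 4: Contradiction.** Let $e_1,\dots,e_m$ be the parallel frame. For $s\in I$, let $Q_s(t)$ be the determinant of the matrix with entries
$$h^{-1}\big[q^{z_i}(t,\operatorname{Exp}_{\gamma(s)}(he_j))-q^{z_i}(t,\gamma(s))\big].$$
It is a polynomial in $t$ of degree at most $mk$. The term $b(t)$ in (14) cancels in the difference. By (11) and (14), the $(i,j)$ entry therefore equals
$$\langle w^{z_i}(t),(s-t)J(t,s)^{-1}e_j\rangle+O(h\|w^{z_i}(t)\|).$$
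Using (17), we obtain $|Q_s(t)-\omega(t)\Theta(t,s)|\le Ch|\omega(t)|$ for $t\in S$ and $s\in I$. For large $C_*$, this contradicts Lemma 3. ∎

### B.5 Completing the proof under (C2)

Choose a short $v\perp\nu$ such that the plane spanned by $v,\nu$ has nonzero curvature. The isometry $\iota$ is an involution of $B_\rho$ and fixes $\gamma$. Its differential along $\gamma$ is the reflection that reverses the parallel field $\nu$.

Since $K(t)$ commutes with this reflection, $K(t)\nu=\kappa(t)\nu$ for a scalar function $\kappa$. For short $v$, $\kappa$ has no zeros on $[-1,1]$. Let $\Theta$ and $I$ be those of Lemma 3 for $\kappa$, with $\mu=1$.

**Step 1: Duality.** Put $\gamma_0(t)=\operatorname{Exp}_o(t(v+\delta\nu))$ and $\gamma_1=\iota\circ\gamma_0$. Apply Lemma 2 on $[-1,1]\times B_\rho$ to the functions
$$q(t,y)+b(t)-\langle w(t),\operatorname{Log}_{\gamma_0(t)}y\rangle.\tag{18}$$
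Here $q\in\mathcal Q_k$ satisfies $q(t,\iota y)=-q(t,y)$, both $b$ and $w$ are continuous, and $\int_{-1}^1b=0$.

An annihilating law $P_0$ has uniform $T$ and conditional Fréchet mean $\gamma_0(T)$. Let $P_1$ be the law of $(T,\iota Y)$ under $P_0$. Since $\phi-\phi\circ\iota$ changes sign under $\iota$, the pair $P_0,P_1$ satisfies the theorem.

**Step 2: Polynomial approximation.** Suppose instead that some function (18) is strictly positive. Transport $w$ to $\gamma$, and decompose it as $\omega\nu+w'$ with $w'\perp\nu$. Replacing $\gamma_0$ by $\gamma$ changes (18) by at most $C\delta\|w\|$.

Put $\zeta=b+C\delta\|w\|$ and $u=\operatorname{Log}_{\gamma(t)}y$. Positivity at $y$ and at $\iota y$ gives
$$|q(t,y)-\omega(t)\langle\nu,u\rangle|+\langle w'(t),u\rangle<\zeta(t)\qquad(\|u\|\le\rho/2).$$
It follows that
$$\zeta>0,\qquad\|w'\|\le2\zeta/\rho,\qquad|q-\omega\langle\nu,u\rangle|\le2\zeta.$$
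Integrating over $[-1,1]$, we get
$$0<\int\zeta=C\delta\int\|w\|\le C\delta\int|\omega|+C\delta\int\zeta.$$
We may thus rescale so that $\int|\omega|=1$, and then $\int\zeta\le C\delta$.

For $s\in[-1,1]$, set $Q_s(t)=h^{-1}q(t,\operatorname{Exp}_{\gamma(s)}(h\nu))$. By (11),
$$|Q_s(t)-\omega(t)\Theta(t,s)|\le\zeta_1(t):=2\zeta(t)/h+Ch|\omega(t)|,\qquad\int\zeta_1\le Ch.\tag{19}$$

**Step 3: Contradiction.** By (19), $\int|Q_0|\ge1/4$. Lemma 1 shows that $|Q_0|\ge c^k$ outside a set of measure at most $|I|/4$. Markov's inequality shows that $\zeta_1\le Ch$ outside another such set.

Let $S$ be what remains of $I$, so that $|S|\ge|I|/2$. For large $C_*$, (19) gives $|\omega|\ge c^k/4$ on $S$. Consequently
$$|Q_s(t)-\omega(t)\Theta(t,s)|\le Chc^{-k}|\omega(t)|\qquad(t\in S,\ s\in I).$$
For large $C_*$, this contradicts Lemma 3. ∎

## Appendix C. Proof of Theorem 2

We use Le Cam's two-point bound. Suppose that two laws in $\mathcal P$ have the same $X$-marginal, and that their observed samples are within total variation distance $1/2$. Then $\mathfrak R_n$ is at least a constant times the $d_P$-distance between their regression functions.

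In both constructions below, $X=(T,\xi_2,\dots,\xi_r,0,\dots,0)$. The $\xi_i$ are independent random signs, independent of $(T,Y)$.

**Step 1: The parametric term.** Take $T$ uniform on $[-1,1]$. Let $Y$ be independent of $X$ and supported on two fixed distinct points of $B_{\rho/4}$. Give the second point probability $1/2$ under one law and $1/2+n^{-1/2}/8$ under the other.

The Fréchet means divide the joining geodesic in these proportions, so they are $cn^{-1/2}$ apart. Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathfrak R_n\ge cn^{-1/2}$. If $\tau<1$, then $k_n\ge\log n$, and the proof is complete.

**Step 2: The curvature term.** Let $\tau\ge1$, and apply Theorem 1 with $k=\lceil11k_n\rceil$. Both resulting laws of $(X,Y)$ belong to $\mathcal P$. Since $\mathbb ET^2\ge1/16$, their regression functions are at least $ce^{-Ck}$ apart.

The law of $Y$ is the same under both hypotheses. Almost surely, the two conditional laws of $T\in[-1,1]$ given $Y$ have the same first $k$ moments. Let $\mathsf g$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. Then
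$$\mathsf g(z-t/\sigma)=\mathsf g(z)\sum_{j\ge0}\frac{\mathrm{He}_j(z)\,t^j}{\sigma^jj!},\qquad\int|\mathrm{He}_j|\,\mathsf g\le\sqrt{j!}.$$
The total variation distance between the two laws of one observation is therefore at most
$$\sum_{j>k}\frac1{\sigma^j\sqrt{j!}}\le\sum_{j>k}\Big(\frac e{\sigma^2k}\Big)^{j/2}.$$
Now $\sigma^2k\ge11\tau^2/\log(1+\tau)\ge4e\tau$. The sum is thus at most
$$(4\tau)^{-k/2}\le(1+\tau)^{-k/2}\le n^{-5}.$$
The full samples are within total variation distance $n^{-4}$, which gives $\mathfrak R_n\ge ce^{-Ck_n}$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Projection preserves the model.** Let $n_1=\lfloor n/2\rfloor$. Let $\mathbf X$ and $\mathbf E$ have rows $X_j^\top$ and $\varepsilon_j^\top$, $j\le n_1$. The matrix $\mathbb EZZ^\top=\mathbb EXX^\top+\sigma^2I_p$ has leading eigenspace $\mathcal V$, with spectral gap at least $1/16$. Also,
$$\mathbb E\|n_1^{-1}\mathbf X^\top\mathbf X-\mathbb EXX^\top\|_F^2\le r^2/n_1.$$
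Put $\zeta=(\sqrt p+\sqrt r+\sqrt{2\log n})/\sqrt{n_1}$. The standard bounds on extreme singular values of Gaussian matrices [DS01, Theorem II.13] give, with probability at least $1-C/n$,
$$\|n_1^{-1}\mathbf E^\top\mathbf E-I_p\|\le2\zeta+\zeta^2,\qquad\|n_1^{-1}\mathbf X^\top\mathbf E\|\le\sqrt r\,\zeta.$$

The hypothesis on $n$ makes $\sigma\zeta$ as small as we wish. With probability at least $1-C/n$, the empirical second moment of $Z$ is therefore within $1/64$ of its expectation in operator norm. By the Davis–Kahan theorem, $\widehat V^\top:\mathcal V\to\mathbb R^r$ then has an inverse $W$ with $\|W\|\le2$.

The loss is bounded, so the complementary event contributes at most $C/n$. We condition on a first half-sample for which the event holds. Put $\xi=\widehat V^\top X$ and $\theta^*=(a,AW)\in\mathcal T$. Then
$$\|\xi\|\le\sqrt r,\qquad\operatorname{Cov}\xi\succeq I_r/64,\qquad\varphi^*(X)=\psi_{\theta^*}(\xi),\qquad\widehat V^\top Z=\xi+\sigma G',$$
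where $G'\sim\mathcal N(0,I_r)$ is independent of $(\xi,Y)$.

**Step 2: Quadratic growth.** In our coordinates, the derivative of $\operatorname{Exp}_a(v)-a-v$ vanishes at $(0,0)$. For $\theta-\theta^*=(a',\Gamma')$, it follows that
$$d(\psi_\theta(\xi),\psi_{\theta^*}(\xi))\ge\tfrac12\|a'+\Gamma'\xi\|-C_0\rho\|\theta-\theta^*\|,$$
where $C_0$ does not depend on $\rho$. The bounds on $\xi$ give $\mathbb E\|a'+\Gamma'\xi\|^2\ge c_r\|\theta-\theta^*\|^2$, with $c_r$ depending only on $r$.

Let $\Phi(\theta)=\mathbb Ef(\theta;\xi,Y)$. For small $\rho_0$, (2) now yields
$$\Phi(\theta)-\Phi(\theta^*)\ge c\|\theta-\theta^*\|^2.$$
Since $\widehat\theta$ minimizes $\widehat\Phi$ over the convex set $\mathcal T$, we conclude that
$$d_P(\widehat\varphi^{(k)},\varphi^*)\le C\|\widehat\theta-\theta^*\|\le C\sup_{\mathcal T}\|\nabla(\widehat\Phi-\Phi)\|.\tag{20}$$

**Step 3: Bias.** By analyticity, $(y,a,v)\mapsto d^2(y,\operatorname{Exp}_av)$ extends to a bounded holomorphic function on a fixed complex neighborhood of the origin. For small $\rho_0$, $f$ is therefore bounded and holomorphic for $\theta$ in a complex neighborhood of $\mathcal T$ and complex $\|\xi\|\le4\sqrt r$, uniformly in $y\in B_\rho$.

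Let $f_j$ be its homogeneous term of degree $j$ in $\xi$. For each multi-index $\alpha$, Cauchy's estimates give
$$|\partial_\theta^\alpha f_j(\theta;\xi,y)|\le C_\alpha\Big(\frac{\|\xi\|}{4\sqrt r}\Big)^j\qquad(\theta\in\mathcal T,\ \xi\in\mathbb C^r,\ y\in B_\rho).\tag{21}$$

The law of $\Xi=G'+\mathrm iG$ is invariant under multiplication by unit complex numbers. Hence $\mathbb E\,\Pi(x+\sigma\Xi)=\Pi(x)$ for every polynomial $\Pi$ and fixed $x$. It follows that $\mathbb E\widehat\Phi(\theta)=\mathbb Ef_{\le k}(\theta;\xi,Y)$. By (21),
$$\sup_{\mathcal T}\|\nabla(\mathbb E\widehat\Phi-\Phi)\|\le C4^{-k}.\tag{22}$$

**Step 4: Variance.** Since $\|\Xi\|^2\sim\chi^2_{2r}$, we have $\mathbb E\|\Xi\|^{2j}\le(2rj)^j$. Apply Jensen's and Minkowski's inequalities together with (21). The $L^2$ norm of $\partial_\theta^\alpha$ of one summand of $\widehat\Phi$ is then at most
$$C_\alpha\sum_{j\le k}\Big(\frac{1+\sigma\sqrt{2k}}4\Big)^j\le2C_\alpha\Lambda,\qquad\Lambda=\max\Big\{1,\frac{1+\sigma\sqrt{2k}}2\Big\}^k.$$
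The summands are independent. The Sobolev embedding on $\mathcal T$ therefore gives
$$\mathbb E\sup_{\mathcal T}\|\nabla(\widehat\Phi-\mathbb E\widehat\Phi)\|^2\le C\sum_{|\alpha|\le m(r+1)+2}\int_{\mathcal T}\operatorname{Var}\big(\partial^\alpha\widehat\Phi(\theta)\big)\,d\theta\le\frac{C\Lambda^2}n.\tag{23}$$

**Step 5: Concluding the proof.** By (20), (22) and (23), the risk is at most $C(4^{-k}+\Lambda n^{-1/2})$. Our choice of $k$ gives
$$4^{-k}\le4\big(e^{-k_n/3}+n^{-1/2}\big),\qquad\sigma\sqrt{2k}\le\tau.$$
If $\tau\le1$, then $\Lambda=1$. If $\tau>1$, then $\Lambda\le(1+\tau)^k\le n^{1/4}$, and
$$\Lambda n^{-1/2}\le n^{-1/4}=(1+\tau)^{-k_n/4}\le e^{-k_n/6}.$$
This proves the first assertion.

For a flat metric, $f=\|y-a-\Gamma\xi\|^2$ is quadratic in $\xi$. With $k=2$, the bias in (22) vanishes and $\Lambda$ is bounded, which proves the second assertion. ∎
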